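\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Wb}{\overline{W}}

\title{A Short Convergence Proof for Kernel PCA with\\ Doubly Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Principal Component Analysis can be run on very large datasets by sampling both data points and random features in every step. Xie, Liang and Song introduced this doubly stochastic algorithm. Their main theorem states that, from a good initialization, it recovers the top $k$ eigenfunctions with pointwise squared error $O(\frac1t\ln\frac t\delta)$. Their analysis passes through three auxiliary algorithms, requires large mini-batches, and assumes that one of the auxiliary sequences stays well conditioned.

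We give a short, self-contained proof. After a change of basis, the error follows a contracting linear recursion, driven by a martingale and a small remainder. The remainder is small because, at each fixed point of the input space, the algorithm is a least-mean-squares update with bounded targets. The proof needs no conditioning assumption and allows mini-batches of size one. With the mini-batch sizes of the original theorem, it gives the better rate $O(1/t)$.
\end{abstract}

\section{Introduction}

Kernel PCA is expensive on large datasets: batch solvers form the Gram matrix, and online solvers keep the points they have seen. Xie, Liang and Song~\cite{XLS} avoid both costs by running Oja's subspace rule~\cite{Oja82,Oja83} with fresh random features in each step and no orthogonalization.

These savings make the algorithm awkward to analyze. Its iterates are not orthonormal, and they need not lie in the reproducing kernel Hilbert space (RKHS), where angles to the true subspace are measured. The analysis in~\cite{XLS} therefore derives a nonlinear recurrence for the principal angle of an orthogonalized sequence, transfers it to an unnormalized sequence by Taylor expansion, adapts it to a third sequence driven by the real iterates, and finally compares that sequence with the output.

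In this paper, we analyze the output directly. Three observations make this possible.
\begin{itemize}
\item {\bf Slow growth} The value of the iterate at any one point evolves by a least-mean-squares update. This gives a uniform bound on the iterates that holds for every sample.
\item {\bf Linear drift} In a basis adapted to the true subspace, the cubic term of the update cancels to first order and the drift is linear. To control what is left, an upper bound on the iterates is enough.
\item {\bf One norm} An $L^p$ norm with $p\approx\ln(t/\delta)$ controls the error both at the test point and on the next mini-batch. In this norm, the noise from data and features is a single martingale.
\end{itemize}
Our contributions are as follows.
\begin{itemize}
\item {\bf Simpler proof} The main theorem of~\cite{XLS} follows from four short lemmas and an induction. The only probabilistic tools are Markov's inequality and a standard moment bound for martingales.
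\item {\bf Stronger guarantee} We remove the conditioning assumption and both mini-batch conditions. When the mini-batches are as large as in~\cite{XLS}, we also remove the logarithm from the rate.
\end{itemize}

\section{Related work}

Random features were introduced in~\cite{RR} and combined with stochastic gradients for convex problems in~\cite{Dai}. Both~\cite{Dai} and~\cite{XLS} treat the feature noise at a fixed point as a martingale, as we do. Ullah et al.~\cite{Ullah} analyze streaming kernel PCA with a set of features drawn in advance. Like them, we use square-integrable functions as a common space for features and eigenfunctions. For the algorithm with fresh features, we know of no analysis other than~\cite{XLS}.

Linear streaming PCA with orthogonalization is now well understood. The basis we use is the one in Allen-Zhu and Li~\cite{AL} and in Huang, Niles-Weed and Ward~\cite{HNW}. The latter paper is the closest to ours in technique, and we also borrow from it the combination of high moments, truncation and shifted step sizes. Pham, Rinaldo and Sarkar~\cite{PRS} instead reduce the subspace case to $k=1$ by exterior algebra. These analyses concern products of independent bounded symmetric matrices. They do not apply here, since our update is cubic and involves point evaluation, which is in general unbounded on $L^2$.

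For the rule without orthogonalization and without random features, Karhunen~\cite{Kar} gave conditions under which the iterates stay bounded. Chou and Wang~\cite{CW} obtained rates for $k=1$ by unrolling a linearized recursion up to a stopping time, and our final induction has the same shape. The least-squares reading of subspace rules is classical~\cite{Yang}, and the calculation in Lemma~\ref{lem:growth} is the usual one for the Widrow--Hoff rule~\cite{CLW}. What we add is that this calculation survives the use of random features, and that through Lemma~\ref{lem:step} it replaces the conditioning assumption.

\section{Preliminaries}

\subsection{Kernels and Covariance Operators}
Let $\PP$ be the data distribution on $\Xcal$, and let $\EE_y$ denote integration over $y\sim\PP$. Let $K$ be a bounded kernel with separable RKHS $\Fcal$. Its covariance operator is
\[
Af=\EE_y[K(\cdot,y)f(y)].
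\]
If $J:\Fcal\to L^2(\PP)$ is the natural map, this formula defines $J^*J$ on $\Fcal$ and $JJ^*$ on $L^2(\PP)$. Thus $A$ is self-adjoint and positive semidefinite on both spaces, with the same nonzero eigenvalues and corresponding eigenfunctions. Also $\langle Af,g\rangle_\Fcal=\EE_y[f(y)g(y)]$ for $f,g\in\Fcal$.

We view a list $F=(f_1,\dots,f_k)$ as a function whose values are row vectors. Operators act on each $f_j$, and $k\times k$ matrices multiply $F$ on the right. We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\subsection{Kernel PCA}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. The goal is to find the span of the top eigenfunctions $V=(v_1,\dots,v_k)$, taken orthonormal in $\Fcal$. We put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, so that $AV=V\Lambda$, and $\gamma=\lambda_k-\lambda_{k+1}$. For a list $F$ in $\Fcal$, the matrix of inner products with $V$ is $V^\top F$, and $\cos^2\theta(V,F)=\min_{w\neq0}|V^\top Fw|^2/\|Fw\|_\Fcal^2$.

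\subsection{Random feature approximation}
The kernel is given as $K(x,y)=\EE_\omega[\phi_\omega(x)\phi_\omega(y)]$, where the features $\phi_\omega(x)$ are real and jointly measurable. Random Fourier features~\cite{RR} are the main example.

\subsection{Martingale moments}
If $p\ge2$ and $d_1,d_2,\dots$ are martingale differences in a separable Hilbert space with norm $|\cdot|$, then
\begin{equation}\label{eq:mz}
\Big(\EE\Big|\sum_j d_j\Big|^p\Big)^{2/p}\le(p-1)\sum_j\big(\EE|d_j|^p\big)^{2/p}.
\end{equation}
This is standard; see~\cite{Rio} for scalars and~\cite[Proposition~4.3]{HNTW} for matrices.\footnote{Here is the usual proof. Let $\EE[Y\mid X]=0$, with $X$ not almost surely zero, and put $f(s)=\EE|X+sY|^p$. Then $f'(0)=0$ and $f\ge f(0)>0$. H\"older's inequality gives $f''\le p(p-1)f^{1-2/p}(\EE|Y|^p)^{2/p}$, so $(f^{2/p})''\le2(p-1)(\EE|Y|^p)^{2/p}$. Integrate twice over $[0,1]$ and induct on the number of terms.}

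\section{Algorithm}

The algorithm of~\cite{XLS} starts from $H_0=V_0$. Step $i$ draws a mini-batch of data points and a mini-batch of features, of prescribed sizes, with all draws independent. Let $\Eh_i$ be the average over the points $y$ in the data batch, and let $K_i(x,y)$ be the average of $\phi_\omega(x)\phi_\omega(y)$ over the feature batch. The update is
\begin{equation}\label{eq:update}
H_i=H_{i-1}+\eta_i\Big(T_iH_{i-1}-H_{i-1}\,\Eh_i\big[H_{i-1}(y)^\top H_{i-1}(y)\big]\Big),
\qquad T_iF:=\Eh_i[K_i(\cdot,y)F(y)].
\end{equation}

\section{Analysis}

This section states the guarantee and the four lemmas behind it. All proofs are given in full in the appendix.

\subsection{Notations}
Let $\|F\|_\infty=\sup_y|F(y)|$, and let $\|F\|_q=(\EE_y|F(y)|^q)^{1/q}$ for finite $q$. For any bounded list $F$, define the $k\times k$ matrix
\[
LF=\Lambda^{-1}\EE_y[V(y)^\top F(y)].
\]
It equals $V^\top F$ when $F$ lies in the RKHS. From the definition and the symmetry of $A$,
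\begin{equation}\label{eq:L}
LV=I,\qquad L(FM)=(LF)M,\qquad LAF=\Lambda\,LF .
\end{equation}
Whenever $LH_i$ is invertible, we define
\[
W_i=H_i(LH_i)^{-1},\qquad Y_i=W_i-V .
\]
So $W_i$ is the basis of the span of $H_i$ with $LW_i=I$, and its error satisfies $LY_i=0$.

\subsection{Conditions and Assumptions}
As in~\cite{XLS}, we suppose that $|\phi_\omega(x)|\le\phi$, that $\gamma>0$, and that the initial list $V_0$ in $\Fcal$ satisfies
\begin{equation}\label{eq:init}
V_0^\top V_0=I,\qquad\cos^2\theta(V,V_0)\ge1/2 .
\end{equation}
The letter $C$ denotes a constant that depends only on $\phi$ and $\gamma$, and may change from line to line.

We may take $\phi=1$: divide $\phi_\omega$, $V$ and $H_i$ by $\phi$, divide $K$ and its eigenvalues by $\phi^2$, and multiply $\eta_i$ by $\phi^2$. Then $|K|,|K_i|\le1$ and $\gamma\le\lambda_k\le\operatorname{tr}A\le1$. Bessel's inequality gives $\|V\|_\infty,\|V_0\|_\infty\le1$. Hence
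\begin{equation}\label{eq:basic}
|LF|\le\|F\|_1/\gamma,\qquad\|AF\|_\infty\le\|F\|_1,\qquad\|T_iF\|_\infty\le\Eh_i|F(y)| .
\end{equation}

\subsection{Doubly stochastic update}

\begin{theorem}\label{thm:main}
There is a constant $C_0$, depending only on $\phi$ and $\gamma$, with the following property. Assume~\eqref{eq:init}, let $t\ge1$ and $0<\delta<1$, and let every mini-batch have size at least $b\ge1$. Use the step sizes
\[
\eta_i=\frac{2}{\gamma(m+i)},\qquad\text{with any integer } m\ge C_0\Big(1+\frac1b\ln\frac t\delta\Big).
\]
For $v=Vc$ put $h_v=W_tc$, or $h_v=0$ if $W_t$ is undefined, so that $h_v$ is in the span of $H_t$. Then for each $x\in\Xcal$, with probability at least $1-\delta$, every $v$ in the span of $V$ with $\|v\|_\Fcal=1$ satisfies
\[
|v(x)-h_v(x)|^2\le\frac{C_0\,m}{m+t}.
\]
\end{theorem}

The step sizes always obey $\eta_i\le2/(\gamma i)$, and $h_v$ does not depend on $x$. With the least admissible $m$, the error is $O(\frac1t\ln\frac t\delta)$ for all mini-batch sizes. This is the conclusion of the main theorem of~\cite{XLS}. That theorem has three further hypotheses: the mini-batches have size $\Omega(\ln\frac t\delta)$, their covariance operators $A_i$ satisfy $\|A-A_i\|<\gamma/8$, and the Gram matrices of an auxiliary sequence have eigenvalues of order one. None of them is needed. Under the first alone, $m$ is a constant, so the step sizes do not depend on $t$ or $\delta$ and the error is $O(1/t)$.

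We do use that the algorithm samples its data independently. The angle recurrence in~\cite{XLS} is derived from a bound on $\|A-A_i\|$ alone, and it cannot hold in that generality. If every $A_i$ equals the same perturbation $A+E$, then the top eigenspace of $A+E$ is stationary, and its angle to $V$ never shrinks.

\medskip\noindent{\bf Proof sketch}
From now on we relabel step $i$ as $n=m+i$. The run starts at $H_m=V_0$, ends at $H_{m+t}$, and has $\eta_n=2/(\gamma n)$. We take $C_0\ge16/\gamma^2$, so that $\eta_n\le1/(2\sqrt n)$. The first three lemmas are deterministic.

\begin{lemma}\label{lem:growth}
$\|H_n\|_\infty^2\le\sqrt n$ for all $n\ge m$.
\end{lemma}

This crude bound suffices because the size of $H_n$ affects $W_n$ only at second order.

\begin{lemma}\label{lem:step}
Suppose that $W=W_{n-1}$ is defined, and let $U=T_nW$ and $a=\Eh_n|W(y)|$. There is a matrix $D$ with $|D|\le Ca/\sqrt n$ such that, if $|D|<1$, then $W_n$ is defined and
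\[
W_n=W+\eta_n(U-W\,LU)(I+D)^{-1}.
\]
\end{lemma}

If $T_n$ is replaced by its mean $A$, then by~\eqref{eq:L} the term $U-W\,LU$ becomes $AW-W\Lambda=AY_{n-1}-Y_{n-1}\Lambda$. The drift of the error is therefore given by the linear maps
\[
\Phi_nY=Y+\eta_n(AY-Y\Lambda),\qquad\Phi_{n,i}=\Phi_n\cdots\Phi_{i+1},
\]
where $\Phi_{n,n}$ is the identity. To measure the error, fix $x$, let $\nu$ be the equal mixture of $\PP$ and the point mass at $x$, and set
\[
p=2+\ln(t/\delta),\qquad\|F\|=\big(\EE_{z\sim\nu}|F(z)|^p\big)^{1/p}.
\]
This norm satisfies
\begin{equation}\label{eq:norm}
\|FM\|\le\|F\|\,|M|,\qquad|F(x)|\le2\|F\|,\qquad\|F\|_p\le2\|F\|,\qquad\|F\|\le\|F\|_\infty .
\end{equation}

\begin{lemma}\label{lem:contract}
If $LY=0$ and $m\le i\le n$, then $\|\Phi_{n,i}Y\|\le\dfrac{5i}{\gamma n}\|Y\|$.
\end{lemma}

It remains to bound the noise, for which we truncate. Let $R=2+15/\gamma$. Put $\Wb_n=W_n$ if $W_n$ is defined and $\|W_n\|\le R$, and put $\Wb_n=V$ otherwise. Define $Q_nU=U-\Wb_{n-1}LU$. By~\eqref{eq:L}, \eqref{eq:basic} and~\eqref{eq:norm},
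\begin{equation}\label{eq:Q}
LQ_nU=0,\qquad\|Q_nU\|\le(1+2R/\gamma)\|U\| .
\end{equation}
The two random quantities to control are
\[
a_n=\Eh_n|\Wb_{n-1}(y)|,\qquad S_n=\sum_{i=m+1}^n\eta_i\,\Phi_{n,i}\,Q_i\,(T_i-A)\Wb_{i-1}.
\]

\begin{lemma}\label{lem:noise}
For all $n>m$, we have $(\EE a_n^p)^{1/p}\le2R$ and $(\EE\|S_n\|^p)^{1/p}\le C\sqrt{p/(bn)}$.
\end{lemma}

The theorem follows by unrolling the recursion for $Y_n$. The resulting bound also shows that the truncation never takes effect.

\section{Extensions}

The same proof covers the update without random features, which is also studied in~\cite{XLS}. Let $G_t$ be the result of $t$ steps of~\eqref{eq:update} with $K$ in place of $K_i$.

\begin{corollary}\label{cor:exact}
Under the conditions of Theorem~\ref{thm:main}, with $C_0$ enlarged if necessary, $1-\cos^2\theta(V,G_t)\le C_0m/(m+t)$ with probability at least $1-\delta$.
\end{corollary}

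\section{Conclusions}

In the right basis, doubly stochastic kernel PCA is a linear stochastic approximation scheme with a remainder that a least-mean-squares inequality keeps small. This gives the guarantee of Xie, Liang and Song with a shorter proof and fewer hypotheses. Like theirs, our result assumes a good initialization and treats the eigengap as a constant. We have not optimized the dependence on the gap.

\appendix
\begin{center}{\Large Appendix}\end{center}

Section~\ref{app:doubly} deduces Theorem~\ref{thm:main} from the lemmas and then proves them. Section~\ref{app:exact} proves Corollary~\ref{cor:exact}.

\section{Doubly Stochastic Update}\label{app:doubly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
No constant $C$ below depends on $m$, so $C_0$ can be chosen last. By Lemma~\ref{lem:noise} and Markov's inequality, with probability at least $1-2te^{-p}\ge1-\delta$,
\[
a_n\le2eR\quad\text{and}\quad\|S_n\|\le C\sqrt{p/(bn)}\qquad\text{for all } m<n\le m+t.
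\]
On this event we show by induction on $n=m,\dots,m+t$ that $W_n$ is defined and
\begin{equation}\label{eq:claim}
\|Y_n\|\le(R-1)\sqrt{m/n}.
\end{equation}
Since $\|V\|\le1$, this implies $\Wb_n=W_n$. For $n=m$, condition~\eqref{eq:init} gives $|(LV_0)^{-1}|\le\sqrt2$, so $\|Y_m\|\le3$.

Suppose the claim holds up to $n-1$, and let $m<i\le n$. In Lemma~\ref{lem:step} at step $i$ we have $a=a_i\le2eR$. So $|D|\le C/\sqrt i\le1/2$ when $C_0$ is large. Hence $W_i$ is defined and
\[
W_i=W_{i-1}+\eta_iQ_iT_iW_{i-1}+\rho_i,\qquad\rho_i=\eta_i(Q_iT_iW_{i-1})\big((I+D)^{-1}-I\big).
\]
By~\eqref{eq:Q} and $\|T_iW_{i-1}\|\le a_i$, the remainder satisfies $L\rho_i=0$ and $\|\rho_i\|\le Ci^{-3/2}$. Since $Q_iAW_{i-1}=AY_{i-1}-Y_{i-1}\Lambda$, subtracting $V$ gives
\[
Y_i=\Phi_iY_{i-1}+\eta_iQ_i(T_i-A)\Wb_{i-1}+\rho_i .
\]
Therefore $Y_n=\Phi_{n,m}Y_m+S_n+\sum_{i=m+1}^n\Phi_{n,i}\rho_i$, and Lemma~\ref{lem:contract} yields
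\[
\|Y_n\|\le\frac{15m}{\gamma n}+C\sqrt{\frac p{bn}}+\frac Cn\sum_{i=1}^n\frac1{\sqrt i}
\le\frac{15m}{\gamma n}+C\sqrt{\frac{1+p/b}{n}} .
\]
For large $C_0$ the last term is at most $\sqrt{m/n}$, which proves~\eqref{eq:claim}.

Finally, if $v=Vc$ has unit norm, then $|c|=1$, and by~\eqref{eq:norm},
\[
|v(x)-h_v(x)|^2=|Y_{m+t}(x)c|^2\le4\|Y_{m+t}\|^2\le\frac{4R^2m}{m+t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We have $\|H_m\|_\infty\le1$. Suppose the bound holds for $H=H_{n-1}$, so that $\eta_n\|H\|_\infty^2\le1$. Fix $z\in\Xcal$, and define the prediction $g(y)=H(z)H(y)^\top$ and the residual $\varepsilon(y)=K_n(z,y)-g(y)$. The update~\eqref{eq:update} reads $H_n(z)=H(z)+\eta_n\Eh_n[\varepsilon(y)H(y)]$. Thus
\[
|H_n(z)|^2-|H(z)|^2=2\eta_n\Eh_n[\varepsilon g]+\eta_n^2\big|\Eh_n[\varepsilon H]\big|^2
\le\eta_n\Eh_n[2\varepsilon g+\varepsilon^2]
=\eta_n\Eh_n[K_n(z,y)^2-g(y)^2]\le\eta_n .
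\]
Since $\eta_n\le1/(2\sqrt n)\le\sqrt n-\sqrt{n-1}$, the bound holds for $H_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $H=H_{n-1}=W(LH)$, and let $D=\eta_n\big(LU-(LH)\,\Eh_n[H(y)^\top W(y)]\big)$. By~\eqref{eq:basic} and Lemma~\ref{lem:growth},
\[
|D|\le\eta_na\,(1+\|H\|_\infty^2)/\gamma\le Ca/\sqrt n .
\]
Multiplying~\eqref{eq:update} on the right by $(LH)^{-1}$ gives
\[
H_n(LH)^{-1}=W+\eta_nU-\eta_nW(LH)\,\Eh_n[H(y)^\top W(y)]=W(I+D)+\eta_n(U-W\,LU).
\]
Applying $L$ and using $LW=I$, we get $(LH_n)(LH)^{-1}=I+D$. If $|D|<1$, then $LH_n$ is invertible, and multiplying the last display on the right by $(I+D)^{-1}$ gives the formula for $W_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
The condition $LY=0$ says that each function in $Y$ is orthogonal to $v_1,\dots,v_k$ in $L^2(\PP)$. This orthogonal complement is invariant under $A$, so $\Phi_n$ preserves the condition. On the complement, $A$ has spectrum in $[0,\lambda_{k+1}]$. The map $\Phi_n$ acts on the $j$-th function as $(1-\eta_n\lambda_j)I+\eta_nA$, which therefore has spectrum in $[0,1-\eta_n\gamma]$. This proves the first of the inequalities
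\[
\|\Phi_nY\|_2\le(1-\eta_n\gamma)\|Y\|_2,\qquad\|\Phi_nY\|\le(1-\eta_n\gamma)\|Y\|+\eta_n\|Y\|_2 .
\]
The second follows from $\Phi_nY=Y(I-\eta_n\Lambda)+\eta_nAY$, since $\lambda_k\ge\gamma$ and $\|AY\|\le\|Y\|_2$. Together they show that $N(Y)=\|Y\|+\frac2\gamma\|Y\|_2$ satisfies
\[
N(\Phi_nY)\le(1-\eta_n\gamma/2)N(Y)=(1-1/n)N(Y).
\]
Now use $\prod_{j=i+1}^n(1-1/j)=i/n$ and $\|Y\|\le N(Y)\le\frac5\gamma\|Y\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Consider step $i$, with data $y_1,\dots,y_B$ and features $\omega_1,\dots,\omega_{B'}$. These are independent of $F=\Wb_{i-1}$, and $\|F\|_p\le2R$. So $\EE|F(y_r)|^p\le(2R)^p$, and Jensen's inequality gives the bound on $a_i$. Next,
\begin{equation}\label{eq:split}
(T_i-A)F=\frac1B\sum_{r=1}^B\Big\{K(\cdot,y_r)F(y_r)-AF\Big\}
+\frac1{B'}\sum_{s=1}^{B'}\Big\{\Eh_i\big[\big(\phi_{\omega_s}(\cdot)\phi_{\omega_s}(y)-K(\cdot,y)\big)F(y)\big]\Big\}.
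\end{equation}
Reveal the samples one at a time, with the data before the features in each step. Every term $\xi$ in braces then has conditional mean zero. Its norm is at most $|F(y_r)|+2R$ in the first sum and at most $2a_i$ in the second, so $(\EE\|\xi\|^p)^{1/p}\le4R$.

For fixed $n$, the linear map $\eta_i\Phi_{n,i}Q_i$ is determined before step $i$. By~\eqref{eq:Q} and Lemma~\ref{lem:contract}, its norm is at most $C/n$. Thus $S_n$ is a sum of martingale differences $d$. Step $i$ contributes $B$ of them with $(\EE\|d\|^p)^{1/p}\le C/(nB)$, and $B'$ of them with $(\EE\|d\|^p)^{1/p}\le C/(nB')$. Evaluate them all at an independent point $z\sim\nu$, revealed first, so that $\EE|d(z)|^p=\EE\|d\|^p$. Then~\eqref{eq:mz} in $\RR^k$ and $B,B'\ge b$ give
\[
(\EE\|S_n\|^p)^{2/p}\le p\sum_{i=m+1}^n\frac{C}{n^2b}\le\frac{Cp}{bn}.\qedhere
\]
\end{proof}

\section{Stochastic Update}\label{app:exact}

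\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The iterates now lie in $\Fcal$. Repeat the proof with $K_i=K$ and the norm $\|F\|=(\sum_j\|f_j\|_\Fcal^2)^{1/2}$. Lemmas~\ref{lem:growth} and~\ref{lem:step} are unchanged, and the first three inequalities of~\eqref{eq:norm} still hold. The last one was used only for the following quantities.
\begin{itemize}
\item The bounds $\|K(\cdot,y)F(y)\|\le|F(y)|$, $\|AF\|\le\|F\|_1$ and $\|T_iF\|\le\Eh_i|F(y)|$. These now follow from $\|K(\cdot,y)\|_\Fcal\le1$.
\item The second sum in~\eqref{eq:split}, which is now absent.
\item The norms of $V$ and $V_0$, which now equal $\sqrt k$. We multiply $R$ by $\sqrt k$. It remains a constant because $k\gamma\le\operatorname{tr}A\le1$.
\end{itemize}
In Lemma~\ref{lem:noise}, apply~\eqref{eq:mz} directly in $\Fcal^k$. We conclude that, with probability at least $1-\delta$, the span of $G_t$ has a basis $V+Y$ with $V^\top Y=0$ and $\|Y\|^2\le Cm/(m+t)$. Hence
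\[
\cos^2\theta(V,G_t)=\min_{|w|=1}\frac1{1+\|Yw\|_\Fcal^2}\ge1-\|Y\|^2\ge1-\frac{Cm}{m+t}.\qedhere
\]
\end{proof}

\end{document}
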